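# Model selection in Optimal Transport beyond the quadratic cost: sharp limits of the semi-dual criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Vacher and Vialard select among smooth, strongly convex Brenier potentials by evaluating the semi-dual on $n$ unpaired test samples. The squared $L^2$ error of the selected map is at most a constant times the error $a$ of the best candidate, plus $O(n^{-1/2})$. They leave other costs open. We determine how much of this guarantee survives for the cost $|x-y|^r$, $1<r<\infty$. The measures are arbitrary with bounded support, and the candidates are optimal maps whose displacement has a small Lipschitz constant.

Uniformly in the dimension, the best achievable error is of order $a^{\min(r/2,2/r)}+n^{-1/\max(r,2)}$, and the semi-dual attains it. Hence no selection rule has a dimension-free constant-factor guarantee unless $r=2$.

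We also find the exact exponents in every fixed dimension $d\ge2$. If one candidate is exact and $r>2$, the minimax rate is $n^{-1/\min(r,d)}$, up to a factor $\log^2n$ when $r=d$. The semi-dual is suboptimal as soon as $r>d$. If the ground truth may be any bounded map, the exponent of $a$ has a further transition at $r=2d$.

## 1 Introduction

Optimal transport (OT) maps are usually learned from two unpaired samples, and different models or hyperparameters return different maps $T_1,\dots,T_p$. Choosing among them is harder than in regression, because no test pair $(x,T_0(x))$ is ever observed. The aim is to make

$$e_\mu(T)=\int|T-T_0|^2\,d\mu$$

small, where $T_0$ is the unknown map from $\mu$ to $\nu$. Vacher and Vialard (2022, Proposition 2) treat the quadratic cost. If the candidates are gradients of $M$-smooth, $\gamma$-strongly convex potentials, the minimizer $\hat\jmath$ of the empirical semi-dual satisfies, with high probability,

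$$e_\mu(T_{\hat\jmath})\le\frac M\gamma\min_je_\mu(T_j)+O(n^{-1/2}).\tag{1}$$

This bound needs no assumption on densities, and its rate does not depend on the dimension. Their conclusion proposes extending the method to more general costs. We show exactly how far (1) extends to the standard family of power costs.

**The semi-dual for power costs.** Let $h(z)=|z|^r/r$. Optimal maps for the cost $h(y-x)$ have the form $T=\mathrm{Id}+u$, where $\nabla h(u)=\nabla f$ for a potential $f$ (Gangbo and McCann, 1996). The semi-dual is

$$J_{\mu,\nu}(f)=\langle f,\mu\rangle+\langle f^c,\nu\rangle,\qquad f^c(y)=\sup_x\{-h(y-x)-f(x)\}.$$

For $r=2$ this is, up to a constant, the Brenier objective of $f+|\cdot|^2/2$. For $r\ne2$ the Hessian of $h$ vanishes or blows up at the origin, so the criterion weighs an error according to the distance travelled. The question is whether some other rule can undo this weighting.

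**Related works.** Bound (1) rests on the quadratic growth of the semi-dual (Hütter and Rigollet, 2021). Divol, Niles-Weed and Pooladian (2022, Section 4.2) improve its remainder under a Poincaré inequality, and Balakrishnan, Manole and Wasserman (2025) survey the selection problem. These results concern $r=2$. For other costs, Gallouët, Mérigot and Thibert (2022) derive stability from strong $c$-concavity, and Mischler and Trevisan (2024) prove stability for power costs with a log-concave source. We know of no earlier minimax result on selection for $r\ne2$.

Several of our tools adapt classical ideas.

- The long orbits follow discrete versions of the arcs of Whitney (1935) and Assouad (1983).
- Critical points are controlled by a simple form of the local-to-global transversality argument of Donaldson (1996).
- The improved upper bound uses the covering argument behind the theorem of Sard (1942), potentials built from chains as in Rockafellar (1966), and a tournament in the spirit of Birgé (2006).
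- One lower bound uses a birthday argument, as do Bousquet, Kane and Moran (2019) for density selection.

**Our contributions.** For the regular candidates defined in Section 2, Theorem 1 gives the optimal dimension-free analogue of (1). It is linear in the best error only when $r=2$. Theorem 2 gives the minimax exponents in each fixed dimension $d\ge2$, with an arbitrary bounded ground truth. For $r>d$ they are attained by a new rule, which improves polynomially on the semi-dual. The proofs reduce selection between two maps $T,\tilde T$ to a question in dynamics: for how long can $\tilde T^{-1}\circ T$ keep a point moving? All proofs are in the appendix.

**Assumptions and notations.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. An *instance* is a probability measure $\mu$ on $\mathbb B$ and a Borel map $T_0:\mathbb B\to3\mathbb B$, with $\nu=(T_0)_\#\mu$. We say explicitly when $T_0$ is assumed optimal. We observe $n$ samples from $\mu$ and $n$ from $\nu$, all independent, with empirical measures $\hat\mu,\hat\nu$. A *rule* maps the samples to an index. It may be randomized and may depend on the candidates.

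The canonical basis is $(\mathbf e_k)$, and $x^1$ is the first coordinate of $x$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$, $d$ and the parameter $\rho$ below. In Lemma 1 and Theorem 1 they do not depend on $d$.

## 2 Regular maps for power costs

Fix $1<r<\infty$ and $0<\rho<\min\{r-1,(r-1)^{-1}\}^{1/2}$.

**Definition 1.** The class $\mathcal T$ consists of the maps $T=\mathrm{Id}+u$ on $\mathbb R^d$ such that $|u(0)|\le1$, $u$ is $\rho$-Lipschitz, and $\nabla h(u)=\nabla f$ for some $C^1$ function $f$.

For $r=2$ these are gradients of $(1+\rho)$-smooth, $(1-\rho)$-strongly convex functions. Up to scaling, this covers every ratio $M/\gamma$. Each $T\in\mathcal T$ is a bijection that sends $\mathbb B$ into $3\mathbb B$, and

$$(1-\rho)|x-x'|\le|Tx-Tx'|\le2|x-x'|.$$

Define the duality gap $G_T(x,y)=f(x)+f^c(y)+h(y-x)$.

**Lemma 1.** *For $T\in\mathcal T$ and $\xi=T^{-1}y$,*

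$$G_T(x,y)\asymp(|u(\xi)|+|x-\xi|)^{r-2}|x-\xi|^2\asymp(|y-x|+|y-Tx|)^{r-2}|y-Tx|^2,$$

*where all three terms are zero if $y=Tx$.*

In particular, $T$ is the unique optimal map from any compactly supported $\mu$ to $T_\#\mu$. Moreover, for any instance,

$$J_{\mu,\nu}(f)+\int h(T_0x-x)\,d\mu=\int G_T(x,T_0x)\,d\mu.\tag{2}$$

The integral on the left does not depend on the candidate, and optimality of $T_0$ plays no role in this identity.

## 3 Potentials selection

We begin with guarantees that, like (1), hold uniformly in the dimension.

**Theorem 1.** *Let $\alpha_\infty=1/\max(r,2)$ and $\beta_\infty=\min(r/2,2/r)$.*

*(i) For any $d$, any instance and any $T_1,\dots,T_p\in\mathcal T$, the index $\hat\jmath$ minimizing $J_{\hat\mu,\hat\nu}(f_j)$ satisfies, with probability at least $1-q$,*

$$e_\mu(T_{\hat\jmath})\le C\Big[\min_je_\mu(T_j)^{\beta_\infty}+\Big(\frac{\log(2p/q)}n\Big)^{\alpha_\infty}\Big].$$

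*(ii) For all $n\ge1$ and $a\in[0,1]$, there are a dimension $d\le C\log(2n)$ and two candidates in $\mathcal T$ with the following property. For every rule, there is an instance in which $T_0$ is the unique optimal map, $\min_je_\mu(T_j)\le a$, and with probability at least $1/4$,*

$$e_\mu(T_{\hat\jmath})\ge c\,(a^{\beta_\infty}+n^{-\alpha_\infty}).$$

For $r\ne2$ we have $\beta_\infty<1$. So no rule satisfies a dimension-free version of (1), however large the factor and however slowly the remainder tends to zero.

In fixed dimension more can be done. Let $\mathcal R(n,p,a)$ be the infimum of all $t$ with the following property: for every list of $p$ maps in $\mathcal T$, some rule achieves $e_\mu(T_{\hat\jmath})\le t$ with probability at least $4/5$ on every instance with $\min_je_\mu(T_j)\le a$. Here $T_0$ need not be optimal, although it is automatically optimal when $a=0$.

**Theorem 2.** *Let $d\ge2$, and define $\alpha,\beta$ as follows.*

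| Range of $r$ | $\alpha$ | $\beta$ |
|---|---|---|
| $1<r\le2$ | $1/2$ | $r/2$ |
| $2\le r\le d$ | $1/r$ | $2/r$ |
| $d\le r\le2d$ | $1/d$ | $2/r$ |
| $r\ge2d$ | $1/d$ | $r/((d+1)r-2d)$ |

*For all $n\ge1$, $p\ge2$ and $a\in[0,1]$,*

$$c\,(a^\beta+n^{-\alpha})\le\mathcal R(n,p,a)\le C\Big(a^\beta+\Big(\frac{\log p}n\Big)^\alpha\Big),$$

*except that when $r=d\ge3$, the term $n^{-\alpha}$ in the lower bound is divided by $\log^2(2n)$.*

For $r\le d$ the upper bound is achieved by the semi-dual. For $r>d$ the semi-dual is too slow, as the next example shows.

**Proposition 1.** *Let $r\ge2$. In every dimension and for all large $n$, there are two candidates in $\mathcal T$ and an instance, with $T_0$ equal to one of them, on which the semi-dual has error at least $cn^{-1/r}$ with probability at least $1/4$.*

In the plane with $r=10$, for example, the worst-case rate of the semi-dual is $n^{-1/10}$, while the optimal rate is $n^{-1/2}$.

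## 4 Chains between two candidates

Fix $T=\mathrm{Id}+u$ and $\tilde T=\mathrm{Id}+\tilde u$ in $\mathcal T$. A *chain* is a sequence $x_0,\dots,x_L$ in $\mathbb B$. Its *steps* and *defects* are

$$\Delta_t=x_{t+1}-x_t,\qquad\delta_t=|Tx_t-\tilde Tx_{t+1}|.$$

It is an *orbit* if all defects vanish. It is a *cycle* if $x_L=x_0$ and $x_0,\dots,x_{L-1}$ are distinct. Long orbits make the two candidates hard to tell apart, and cycles with small defects make it impossible.

**Proposition 2.** *(a) If an orbit has length $L\ge8\sqrt n$, then*

$$\mathcal R(n,2,0)\ge(1-\rho)^2\sum_{t<L}w_t|\Delta_t|^2,$$

*where $w_t$ is the probability vector proportional to $\min(t,L-t)^2$.*

*(b) If a cycle has mean squared defect at most $a$ and mean squared step $E\ge4a/(1-\rho)^2$, then $\mathcal R(n,2,a)\ge(1-\rho)^2E/4$ for every $n$.*

Conversely, a bound valid for all chains produces a test. We use the following one.

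**Proposition 3.** *Let $r>d\ge2$ and $0<v\le1$. Every chain satisfies*

$$\sum_t|\Delta_t|^2\le C\Big(Lv^2+v^{2-2/\beta}\sum_t\delta_t^2+v^{2-d}\Big).$$

Informally, the difference of the two potentials increases along an orbit, by at least $c|\Delta_t|^r$ per step. This allows about $v^{-r}$ steps of size $v$. When $r>d$, a volume argument allows only $v^{-d}$ such steps, which explains the first transition.

To close a cycle, defects must cancel this increase. They do so most cheaply where both displacements are large. When $r>2d$, the trip to a region of displacement of order one is itself too expensive, which explains the second transition.

## 5 Long orbits and cycles

The next result shows that these limits are reached.

**Proposition 4.** *Let $d\ge2$.*

*(a) If $r>2$, then for every $N\ge2$ some pair in $\mathcal T$ has an orbit of length at least $N$ whose steps all have size at least $cN^{-1/\min(r,d)}$. If $r=d$, this size is divided by $\log N$.*

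*(b) If $r\ne2$, then for every small $a>0$ some pair in $\mathcal T$ has a cycle of length at most $a^{-C}$, with mean squared defect at most $a$ and mean squared step at least $ca^\beta$.*

*In both cases, the points and their images under both maps lie in $\frac1{10}\mathbb B$.*

The construction has two ingredients. The first is an extension theorem. For $r>2$, Whitney's extension is not enough, because $u=(\nabla h)^{-1}(\nabla f)$ is not Lipschitz near a nondegenerate critical point of $f$.

**Lemma 2.** *Let $r>2$ and $\eta>0$, and let $Z\subset\mathbb R^d$ be finite. Let $u:Z\to\mathbb R^d\setminus\{0\}$ and $f:Z\to\mathbb R$. Suppose that for all $z,z'\in Z$, with $D=|z-z'|$,*

$$|u(z)-u(z')|\le\eta D,$$

$$|f(z')-f(z)-\langle\nabla h(u(z)),z'-z\rangle|\le\eta\,(|u(z)|+\eta D)^{r-2}D^2.$$

*Then $u$ has a $C\eta$-Lipschitz extension to $\mathbb R^d$ such that $\nabla h(u)$ is a gradient.*

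The second ingredient is a long path that never comes back close to itself. Call a nearest-neighbour path $p_0,\dots,p_N$ in $\mathbb Z^d$ *spread* if $|i-j|\le5|p_i-p_j|^r$ for all $i,j$.

**Lemma 3.** *Let $r>2$ and $N\ge2$. There is a spread path of length between $N$ and $CN$ that joins two opposite corners of an axis-parallel box containing it. The box has diameter at most $CN^{1/\min(r,d)}$ if $r\ne d$, and at most $CN^{1/d}\log N$ if $r=d$.*

## 6 Conclusion

Among power costs, a dimension-free constant-factor guarantee in squared $L^2$ error is specific to $r=2$. The semi-dual nevertheless has the best dimension-free exponents for every $r$. In fixed dimension it stops being optimal when $r$ exceeds $d$.

Several questions remain. There is a logarithmic gap at $r=d\ge3$, and we do not prove that the dependence on $p$ is sharp. The lower bound $a^\beta$ in Theorem 2 uses a non-optimal ground truth, while Theorem 1 obtains optimal ones at the price of $O(\log n)$ dimensions. Our rule for $r>d$ takes $a$ as an input and is not claimed to be computationally efficient. Finally, as in (1), we assume nothing on densities. Our hard instances are discrete, and assumptions on $\mu$ may allow faster rates.

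## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
- S. Balakrishnan, T. Manole and L. Wasserman. Statistical inference for optimal transport maps: recent advances and perspectives. arXiv:2506.19025, 2025.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.
- O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. arXiv:1902.05876, 2019.
- V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
- S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44, 1996.
- A. Gallouët, Q. Mérigot and B. Thibert. Strong c-concavity and stability in optimal transport. Preprint, 2022.
- W. Gangbo and R. J. McCann. The geometry of optimal transportation. *Acta Math.* 177, 1996.
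- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.
- O. Mischler and D. Trevisan. Quantitative stability in optimal transport for general power costs. Preprint, 2024.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.
- A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton, 1970.
- A. Vacher and F.-X. Vialard. Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation. *NeurIPS*, 2022. arXiv:2112.07275.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

## Appendix: proofs

The eigenvalues of $\nabla^2h(z)$ are $|z|^{r-2}$ and $(r-1)|z|^{r-2}$. Hence the mean of $\nabla^2h$ over a segment $[z,z']$ has norm $\asymp(|z|+|z'|)^{r-2}$ and condition number at most $\kappa=\max\{r-1,(r-1)^{-1}\}$. In particular,

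$$|\nabla h(z)-\nabla h(z')|\asymp(|z|+|z'|)^{r-2}|z-z'|.$$

The letter $m$ denotes a local length scale, which is defined anew in each proof.

### Proof of Lemma 1

Let $z=x-\xi\ne0$ and $x_s=\xi+sz$. Let $H_s$ be the mean of $\nabla^2h$ between $y-x_s$ and $u(x_s)$. Then

$$\frac d{ds}\big[f(x_s)+h(y-x_s)\big]=\langle\nabla h(u(x_s))-\nabla h(y-x_s),z\rangle=\langle H_s(Tx_s-y),z\rangle.$$

We have $Tx_s-y=sz+z'$ with $|z'|\le\rho s|z|$. By Cauchy–Schwarz for $H_s$,

$$|\langle H_sz',z\rangle|\le\rho\sqrt\kappa\,s\langle H_sz,z\rangle,$$

and $\rho\sqrt\kappa<1$. The two endpoints $y-x_s$ and $u(x_s)$ lie within $s|z|$ of $u(\xi)$ and are at least $(1-\rho)s|z|$ apart. So $\|H_s\|\asymp(|u(\xi)|+s|z|)^{r-2}$, and the derivative is

$$\asymp s(|u(\xi)|+s|z|)^{r-2}|z|^2.$$

Thus the supremum defining $f^c(y)$ is attained only at $\xi$, and integrating over $s\in[0,1]$ gives the first estimate. The second follows from $|y-Tx|\asymp|z|$ and $y-x=u(\xi)-z$. ∎

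### Proof of Proposition 1

Let $T$ be the map with displacement

$$u(x)=\rho\,(1/2-|x^1|)_+\,\mathbf e_1.\tag{3}$$

It belongs to $\mathcal T$. The other candidate is $T_0=\mathrm{Id}$, whose potential and $c$-transform vanish. Let $\mu=\nu$ be uniform on $\{-\mathbf e_1,\mathbf e_1,x\}$, where $x\in\mathbb B$ satisfies $|u(x)|=v=\theta n^{-1/(2r)}$.

The difference of the empirical semi-duals is an average of $n$ bounded i.i.d. variables $f(X_i)+f^c(Y_i)$. By (2), their mean is $G_T(x,x)/3\le C\theta^rn^{-1/2}$. Their variance is at least $c$, because $f(\mathbf e_1)-f(-\mathbf e_1)$ is a positive constant. For small $\theta$ and large $n$, the Berry–Esseen theorem shows that the average is negative with probability at least $1/4$. The semi-dual then selects $T$, whose error is $v^2/3$. ∎

### Proof of Proposition 2

(a) Take $\mu=\sum_tw_t\delta_{x_t}$, with $T_0=T$ or $T_0=\tilde T$. The two targets put weights $w_{t-1}$ and $w_t$ on $\tilde Tx_t$. Since $\sum_t\min(t,L-t)^2\ge L^3/16$, their squared Hellinger distance is at most

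$$\sum_t(\sqrt{w_t}-\sqrt{w_{t-1}})^2\le16/L^2.$$

The two laws of the data are therefore within $4\sqrt n/L\le1/2$ in total variation. On one of the two instances, any rule picks the wrong candidate with probability at least $1/4$. Its error is then

$$\sum_tw_t|Tx_t-\tilde Tx_t|^2=\sum_tw_t|\tilde Tx_{t+1}-\tilde Tx_t|^2\ge(1-\rho)^2\sum_tw_t|\Delta_t|^2.$$

(b) Take $\mu$ uniform on the cycle, with $T_0x_t=\tilde Tx_t$ or $T_0x_t=\tilde Tx_{t+1}$. The two instances have the same marginals. In the first, $\tilde T$ is exact and $T$ has error at least $((1-\rho)\sqrt E-\sqrt a)^2\ge(1-\rho)^2E/4$. In the second, $T$ has error at most $a$ and $\tilde T$ has error at least $(1-\rho)^2E$. Any rule picks the worse candidate with probability at least $1/2$ on one of them. ∎

### Proof of Proposition 3

Let $U=f-\tilde f$ and $m=v+|u|+|\tilde u|$, and write $m_t=m(x_t)$. The function $m$ is 2-Lipschitz and at most 5 on $\mathbb B$, and $|\nabla U|\le m^{r-1}$. Set

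$$\bar m=\min(1,v^{1-2d/r}),\qquad\Lambda_0=(\bar m/v)^{r-2}=v^{2-2/\beta}.$$

**Step 1: a single step.** Since $(1-\rho)|\Delta_t|\le|\tilde Tx_{t+1}-\tilde Tx_t|$, we have

$$|\Delta_t|\le C(m_t+\delta_t).\tag{4}$$

With $y=Tx_t$, the definition of the gaps gives

$$U(x_{t+1})-U(x_t)=G_T(x_{t+1},y)+G_{\tilde T}(x_t,y)-G_{\tilde T}(x_{t+1},y).$$

By Lemma 1 and (4), the right side is at least

$$c(|u(x_t)|+|\Delta_t|)^{r-2}|\Delta_t|^2-C(m_t+\delta_t)^{r-2}\delta_t^2.$$

Let $\Gamma_t=m_t^{r-2}|\Delta_t|^2\,\mathbf 1_{m_t\ge2v}$. We claim that

$$U(x_{t+1})-U(x_t)\ge c\,\Gamma_t-C(m_t+\delta_t)^{r-2}\delta_t^2.\tag{5}$$

Indeed, $|\tilde u(x_t)|\le\delta_t+|u(x_t)|+2|\Delta_t|$. If $m_t\ge2v$ and $\delta_t\le m_t/4$, this gives $|u(x_t)|+|\Delta_t|\ge m_t/8$, and (5) follows. If $\delta_t>m_t/4$, then $|\Delta_t|\le C\delta_t$ by (4), so $\Gamma_t$ is absorbed in the last term.

**Step 2: windows.** If $r\le2d$, call any subchain a *window*. If $r>2d$, a window is a subchain with at most $v^{-d}$ steps and $\sum\delta_t^2\le\theta\bar m^2v^d$, where $\theta$ is a small constant. We claim that for $s<t$ in a window,

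$$U(x_t)-U(x_s)\ge c\sum_{s\le i<t}\Gamma_i-C(m_s+\bar m)^{r-2}\sum_{s\le i<t}\delta_i^2.\tag{6}$$

For $r\le2d$ this follows by summing (5), since $\bar m=1$.

Let $r>2d$, so that $\delta_i\le\bar m$. Let $m^*=m_{i_1}$ be the largest $m_i$ with $s\le i<t$, and fix a large constant $K$. If $m^*\le K(m_s+\bar m)$, summing (5) again suffices.

Otherwise, let $i_0$ be the last index before $i_1$ with $m_{i_0}\le m^*/2$. By (4),

$$m^*/2<m_{i_0+1}\le C(m_{i_0}+\bar m).$$

For $K$ large, it follows that $m_i\ge cm^*\ge2v$ for all $i_0\le i<i_1$. These steps have total length at least $m^*/4$, and there are at most $v^{-d}$ of them. Cauchy–Schwarz gives $\sum\Gamma_i\ge c(m^*)^rv^d$. The negative terms in (5) sum to at most $C\theta(m^*)^rv^d$. For small $\theta$ they cancel at most half of the positive terms, which proves (6).

**Step 3: one scale at a time.** For $\lambda=2^jv\le5$ with $j\ge1$, let

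$$S_\lambda=\{x\in\mathbb B:\lambda\le m(x)<2\lambda\}.$$

Take a maximal $\lambda/4$-separated subset of $S_\lambda$, with $N_\lambda$ points. The open balls of radius $\lambda/8$ around these points are disjoint, and $m\asymp\lambda$ on them. Over all scales they have bounded overlap, so

$$\sum_\lambda N_\lambda\lambda^d\le C.$$

On each ball of radius $\lambda/4$ around one of these points, $U$ oscillates by at most $C\lambda^r$. Hence the $\lambda^r$-neighbourhood $A_\lambda\subset\mathbb R$ of $U(S_\lambda)$ has measure at most $CN_\lambda\lambda^r$. The function $\Psi(y)=|A_\lambda\cap(-\infty,y]|$ is nondecreasing and 1-Lipschitz.

Fix a window, and let $D$ be its sum of squared defects. For a step $s$ with $x_s\in S_\lambda$, let $t$ be the next such step, or $t=s+1$ if there is none. By (6),

$$\Psi(U(x_t))-\Psi(U(x_s))\ge c\lambda^{r-2}\min(|\Delta_s|^2,\lambda^2)-C(\lambda+\bar m)^{r-2}\sum_{s\le i<t}\delta_i^2.$$

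The left sides telescope to at most $|A_\lambda|$. By (4), $|\Delta_s|^2\le C\min(|\Delta_s|^2,\lambda^2)+C\delta_s^2$. Therefore

$$\sum_{s:\,x_s\in S_\lambda}|\Delta_s|^2\le CN_\lambda\lambda^2+C(1+\bar m/\lambda)^{r-2}D.$$

Now sum over $\lambda$. The first terms give at most $Cv^{2-d}$. The second terms give at most $C(\Lambda_0+\log(2/v))D\le C\Lambda_0D$. Steps with $m_t<2v$ satisfy $|\Delta_t|^2\le C(v^2+\delta_t^2)$. This proves the proposition for windows, and hence for $r\le2d$.

**Step 4: cutting the chain.** For $r>2d$, cut the chain greedily into maximal, possibly empty, windows separated by single steps. Each window except the last, together with the step that follows it, violates one of the two constraints. So the number of windows is at most

$$1+Lv^d+\frac{\sum_t\delta_t^2}{\theta\bar m^2v^d}.$$

Each window and each separating step contributes at most $Cv^{2-d}$ to $\sum|\Delta_t|^2$. Since $v^{2-2d}\bar m^{-2}=\Lambda_0$, the result follows. ∎

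### Proof of Lemma 2

Replacing $(u,f)$ by $(u/\eta,f/\eta^{r-1})$, we may assume $\eta=1$. Let

$$m(x)=\min_{z\in Z}(|u(z)|+|x-z|),\qquad\ell(x)=\mathrm{dist}(x,Z)\le m(x).$$

The function $m$ is positive and 1-Lipschitz, and it equals $|u|$ on $Z$.

**Step 1: Whitney's extension.** Let $P_z(x)=f(z)+\langle\nabla h(u(z)),x-z\rangle$, and set $U=\sum_Q\chi_QP_{z_Q}$. Here $(\chi_Q)$ is the partition of unity on the Whitney cubes of $\mathbb R^d\setminus Z$, and $z_Q$ is a point of $Z$ nearest to $Q$ (Stein, 1970, Chapter VI).

The points $z,z'$ that contribute near $x$ lie within $C\ell(x)$ of $x$. By hypothesis they satisfy

$$|P_z(x)-P_{z'}(x)|\le Cm^{r-2}\ell^2,\qquad|\nabla P_z-\nabla P_{z'}|\le Cm^{r-2}\ell.$$

Since $|\nabla^j\chi_Q|\le C\ell^{-j}$ and $\sum\chi_Q=1$, we obtain

$$|\nabla U|\le Cm^{r-1},\qquad|\nabla^2U|\le Cm^{r-2},\qquad|\nabla^3U|\le Cm^{r-2}/\ell.\tag{7}$$

Also $U=P_z$ near each $z\in Z$, so $|\nabla U|=m^{r-1}$ on $Z$. By (7), there is a small constant $\epsilon$ such that $|\nabla U|\ge cm^{r-1}$ on $\{\ell\le2\epsilon m\}$.

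**Step 2: making the critical points uniformly nondegenerate.** Write $s_{\min}$ for the smallest singular value. We use the following fact. For all $K,\sigma>0$ there is $\sigma'>0$ such that, whenever $\|\nabla V\|_{C^2(\mathbb B)}\le K$, some $|w|\le\sigma$ satisfies

$$|\nabla V-w|+s_{\min}(\nabla^2V)\ge\sigma'\quad\text{on }\mathbb B.$$

Indeed, these gradients form a relatively compact set in $C^1$. For each element of its closure, Sard's theorem provides a regular value $w$ with $|w|\le\sigma$. The resulting positive lower bound persists in a $C^1$-neighbourhood, and a finite subcover gives $\sigma'$.

Cover $\{\ell\ge\epsilon m\}$ by balls of radius $\epsilon m(x_i)/10$ centred at points $x_i$ of this set. Since $m$ is 1-Lipschitz, this can be done so that the doubled balls fall into at most $C$ families of pairwise disjoint balls. The doubled balls avoid $Z$. After rescaling a ball to $\mathbb B$ and dividing $U$ by $m(x_i)^r$, the fact applies by (7). We subtract $\chi(x)\langle w,x\rangle$, where the cutoff $\chi$ equals 1 on the ball and is supported in its double.

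Treat the families one after another. At each stage, choose $\sigma$ small enough to preserve half of every lower bound already obtained. There are boundedly many stages, so all constants remain uniform. The new function $U$ is unchanged near $Z$ and still satisfies (7). At every point, either $|\nabla U|\ge cm^{r-1}$, or else $\ell\ge2\epsilon m$ and $s_{\min}(\nabla^2U)\ge cm^{r-2}$.

**Step 3: flattening the critical points.** The inverse function theorem, with the bounds (7), gives a small constant $\epsilon_1$ with two properties.

- The balls of radius $R=\epsilon_1m(x_*)$ around the critical points $x_*$ are disjoint and avoid $Z$. On each of them, $|\nabla U(x)|\asymp R^{r-2}|x-x_*|$.
- Outside these balls, $|\nabla U|\ge cm^{r-1}$.

Fix a smooth, positive, nondecreasing function $\tau$ on $(0,1]$ that equals $s^{r/2-1}$ near $0$ and equals $1$ near $1$. In each ball, put

$$s=|x-x_*|/R,\qquad\Theta(x)=x_*+\tau(s)(x-x_*).$$

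Let $F=U\circ\Theta$ in the balls and $F=U$ elsewhere. The singular values of $\nabla\Theta$ are $\asymp s^{r/2-1}$, and $|\nabla^2\Theta|\le Cs^{r/2-2}/R$. By the chain rule, in each ball,

$$|\nabla F|\asymp(Rs)^{r-1},\qquad|\nabla^2F|\le C(Rs)^{r-2}.$$

Thus $F$ is $C^1$, and $|\nabla^2F|\le C|\nabla F|^{(r-2)/(r-1)}$ away from a discrete set. The field $(\nabla h)^{-1}(\nabla F)$ is continuous and extends $u$. Away from that set, its derivative is at most $C|\nabla F|^{-(r-2)/(r-1)}|\nabla^2F|\le C$. ∎

### Proof of Lemma 3

Suppose a spread path of length $N'$ joins opposite corners of its box. Choose a direction $\mathbf e_k$ and an integer $g\ge(N')^{1/r}$. Place three copies of the box along $\mathbf e_k$, with gaps $g$, and reflect the middle copy in all other coordinates. Join consecutive paths by straight connectors of length $g$. The new path again joins opposite corners of its box.

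It is also spread. Two vertices separated by a whole connector are at distance at least $g$, and their indices differ by at most $3N'+2g\le5g^r$. Two vertices of one connector satisfy the condition trivially.

Any other two vertices lie in one copy and its adjacent connectors. Let $p,p'$ be the vertices of that copy nearest to them along the path, and let $s$ be the total connector length between the two vertices. The connectors leave the box orthogonally, so the squared distance is at least $|p-p'|^2+s^2$. As $r\ge2$ and $s$ is an integer, the $r$-th power of the distance is at least $|p-p'|^r+s$. This gives the condition.

Start from one edge, and repeat the operation with $g=\lceil(N')^{1/r}\rceil$, cycling through the $d$ directions. The lengths satisfy $N_{j+1}=3N_j+2\lceil N_j^{1/r}\rceil$, so $N_j\asymp3^j$. Each side of the box is tripled once every $d$ rounds, and round $i$ adds gaps of size $O(3^{i/r})$. After $j$ rounds, the sides are at most

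$$C\sum_{i\le j}3^{(j-i)/d}\,3^{i/r}.$$

Summing this series gives the stated bounds. ∎

### Proof of Proposition 4

The rescaling $T\mapsto\lambda T(\cdot/\lambda)$ preserves both the Lipschitz constant of $u$ and the gradient condition. It therefore suffices to construct points and displacements bounded by $C$. A final rescaling puts the points and their images in $\frac1{10}\mathbb B$ and ensures $|u(0)|,|\tilde u(0)|\le1$.

**Step 1: from curves to orbits, for $r>2$.** Let $m(x)=\max(x^1,v)$. Consider a $C^{1,1}$ curve $z:[0,S]\to\mathbb R^d$ such that

$$0<|\dot z|\le m(z)/4,\qquad|\ddot z|\le|\dot z|/4.\tag{8}$$

Assume also that whenever $|\sigma-\sigma'|\ge1$, with $D=|z(\sigma)-z(\sigma')|$,

$$\Big|\int_\sigma^{\sigma'}m(z)^{r-2}|\dot z|^2\Big|\le C\,(m(z(\sigma))+D)^{r-2}D^2.\tag{9}$$

We claim that for a small constant $\eta$, the points $x_t=z(\eta t)$, $0\le t\le L=\lfloor S/\eta\rfloor$, are distinct and form an orbit of a suitable pair.

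Take $\tilde u=\eta m\,\mathbf e_1$. It depends only on $x^1$, so it has a potential $\tilde f$. Write $m_t=m(x_t)$. For $t<L$, prescribe

$$u(x_t)=\tilde u(x_{t+1})+\Delta_t,\qquad g_t=\nabla h(u(x_t))-\nabla h(\tilde u(x_t)),$$

$$f(x_t)=\tilde f(x_t)+\sum_{i<t}\langle g_i,\Delta_i\rangle.$$

The first formula says that $Tx_t=\tilde Tx_{t+1}$. By (8), $|\Delta_t|\le\eta m_t/3$. Hence $|u(x_t)|\asymp\eta m_t$ and $|g_t|\le C(\eta m_t)^{r-2}|\Delta_t|$.

We check the hypotheses of Lemma 2, with $C\eta$ in place of $\eta$, for two points $x_s,x_t$ at distance $D$. The contribution of $\tilde f$ to the Taylor remainder is at most $C\eta^{r-1}(m_s+D)^{r-2}D^2$. The remaining contribution is

$$R=\pm\sum_i\langle g_i-g_s,\Delta_i\rangle,$$

where the sum runs over the steps between the two points. We show that $R$ obeys the same bound.

Suppose $\eta|s-t|\le1$. By (8), on the relevant arc $m\asymp m_s$, and $\dot z$ differs from $\dot z(\eta s)$ by at most $\frac23|\dot z(\eta s)|$. Hence

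$$D\asymp\eta|s-t||\dot z(\eta s)|,\qquad\sum_i|\Delta_i|\le CD,\qquad|\Delta_i-\Delta_s|\le C\eta D.$$

It follows that $|u(x_i)-u(x_s)|\le C\eta D$ for all $i$ between $s$ and $t$, endpoints included. So $|g_i-g_s|\le C\eta^{r-1}m_s^{r-2}D$, and $|R|\le C\eta^{r-1}m_s^{r-2}D^2$.

Suppose $\eta|s-t|>1$. Restricting the integral in (9) to a unit interval gives

$$m_s^{r-2}|\dot z(\eta s)|^2\le C(m_s+D)^{r-2}D^2.$$

Together with $|\dot z|\le m$, this implies $|\dot z(\eta s)|\le CD$, and likewise at $t$. Thus $|\Delta_s|+|\Delta_t|\le C\eta D$, and so $|u(x_s)-u(x_t)|\le C\eta D$. Finally, by (9),

$$|R|\le\sum_i|g_i||\Delta_i|+|g_s|D\le C\eta^{r-1}(m_s+D)^{r-2}D^2.$$

In both cases $D>0$. Lemma 2 gives a $C\eta$-Lipschitz extension of $u$, and we choose $\eta$ so that $C\eta\le\rho$.

**Step 2: proof of (a).** Take the path of Lemma 3, and let $1/v$ be the bound on its diameter. Scale it by $v$ and place it in a bounded part of $\{x^1\le0\}$, where $m=v$. Round each corner by a circular arc of radius $\asymp v$, within distance $v/4$ of the vertex. Run along the curve at speed $c_0v$, where $c_0$ is a small constant. Then (8) holds.

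Non-adjacent edges are at least $v$ apart, and the path is spread. So an arc of length $l\ge c_0v$ has endpoints at distance $D\ge cv(l/v)^{1/r}$. The integral in (9) equals $c_0v^{r-1}l\le CD^r$, so (9) holds. Step 1 gives an orbit of length at least $N$ whose steps all have size $\asymp v$.

**Step 3: proof of (b) for $r>2$.** For small $v$, set

$$N=v^{-\min(r/2,d)},\qquad\bar m=vN^{2/r}\le1.$$

Then $N\ge1/v$ and $\bar m^2/N^2=v^{2/\beta}$. Lemma 3 gives a spread path of length $\asymp N$ and diameter at most $C/v$.

Join two copies of this path along $\mathbf e_2$ as in the proof of Lemma 3, with a gap of order $1/v$. The result is spread, by the same argument. Its endpoints differ only in the second coordinate, and they lie on a face of the box orthogonal to $\mathbf e_1$. Scale by $v$, then reflect and translate, so that the path lies in $\{x^1\le\bar m-b\}$ and has endpoints

$$(\bar m-b)\mathbf e_1\pm b\,\mathbf e_2,\qquad2\le b\le C.$$

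Call this the *body*. Attach two straight *legs*, going from these endpoints towards the apex $\bar m\,\mathbf e_1$ and stopping at distance $\bar m/\sqrt N$ from it. The legs are perpendicular to each other. Round all corners as in Step 2, and run along the whole curve at speed $c_0w$, where

$$w=v\,(v/m)^{r/2-1}.$$

Since $w\le m$ and $|\nabla w|\le Cw/m$, condition (8) holds for small $c_0$. The body takes time $\asymp N$. The legs take time at most $C(1/v+(\bar m/v)^{r/2})\le CN$. Over the whole curve,

$$\int m^{r-2}|\dot z|^2\le C\big(v^rN+v^{r-1}+(v\bar m)^{r/2}\big)\le C\bar m^r/N.\tag{10}$$

We check (9) in four cases.

1. *Both points on the body.* This is Step 2.
2. *Both on one leg.* The arc has length $\asymp D$, and $m\le m(z(\sigma))+CD$ along it. It takes at least unit time, so (8) gives $|\dot z|\le CD$ along it. This yields (9).
3. *One on the body and one on a leg.* The leg leaves the half-space containing the body at angle $\pi/4$. So both points are within $CD$ of the junction, and $D\ge cv$. Split the arc at the junction and apply the first two cases. A part that takes less than unit time contributes at most $Cv^r\le CD^r$.
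4. *On different legs.* Then $D\ge\bar m/\sqrt N$ and $m(z(\sigma))+D\ge c\bar m$. So (9) follows from (10).

Step 1 gives an orbit of length $L\asymp N$, with at least $cN$ steps of size $\asymp v$. Its endpoints satisfy $|x_L-x_0|\le C\bar m/\sqrt N$. Replace $x_L$ by $x_0$. The resulting cycle has a single nonzero defect, of size at most $C\bar m/\sqrt N$. Its mean squared defect is at most $C\bar m^2/N^2=Cv^{2/\beta}$, and its mean squared step is at least $cv^2$. Take $v=ca^{\beta/2}$.

**Step 4: proof of (b) for $r<2$.** Now $(\nabla h)^{-1}(y)=|y|^{(2-r)/(r-1)}y$ is locally Lipschitz. Let $\tilde f$ be a fixed small, nonzero, smooth radial function supported in $\frac12\mathbb B$. Let $f=\tilde f+w^{r-1}x^1$, with $w$ small. Both potentials define maps in $\mathcal T$, and both maps preserve the first axis.

On this axis $u-\tilde u=\omega\,\mathbf e_1$, where $cw\le\omega\le Cw^{r-1}$. Moreover $\omega\ge cw^{r-1}$ on a fixed interval where $\nabla\tilde f$ stays away from zero. The orbit starting at $-\frac34\mathbf e_1$ has steps of size $\asymp\omega$. It therefore passes $\frac34\mathbf e_1$ within $C/w$ steps, and its squared steps sum to at least $cw^{r-1}$.

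Return to the starting point along a half-circle outside $\frac12\mathbb B$, in $\lceil1/w\rceil$ equal steps. There $\tilde T=\mathrm{Id}$ and $T=\mathrm{Id}+w\mathbf e_1$, so each defect is at most $Cw$. The cycle has length $\asymp1/w$, mean squared defect at most $Cw^2$, and mean squared step at least $cw^r$. Take $w=c\sqrt a$. ∎

### Proof of Theorem 1(i)

Let $\varepsilon=\sqrt{\log(2p/q)/n}$. The functions $f_j$ and $f_j^c$ have oscillation at most $C$ on $\mathbb B$ and $3\mathbb B$ respectively. By Hoeffding's inequality, all empirical semi-duals are within $C\varepsilon$ of their means with probability at least $1-q$.

By Lemma 1 and Jensen's inequality, the right side of (2) lies

- between $c\,e_\mu(T)$ and $C\,e_\mu(T)^{r/2}$ if $r\le2$;
- between $c\,e_\mu(T)^{r/2}$ and $C\,e_\mu(T)$ if $r\ge2$.

Comparing $\hat\jmath$ with the best candidate gives the result. ∎

### Proof of Theorem 2

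**Upper bound.** For $r\le d$, apply Theorem 1(i). Let $r>d$, and set

$$\varepsilon=\sqrt{\log p/n},\qquad v=\max(a^{\beta/2},\varepsilon^{1/d}).$$

All errors are at most 36, so we may assume $v\le1$. Put $\Lambda=Kv^{2-2/\beta}$ and $\tau=Kv^2$, where $K$ is a large constant.

For a pair $T,\tilde T$, consider the directed bipartite graph on $\mathbb B\sqcup3\mathbb B$ with edge weights

$$W(x\to y)=|\tilde Tx-y|^2-\Lambda|Tx-y|^2-\tau,$$

$$W(y\to x)=|Tx-y|^2-\Lambda|\tilde Tx-y|^2-\tau.$$

Consider two consecutive edges $x_t\to y_t\to x_{t+1}$, and let $\delta'_t=|Tx_t-y_t|+|\tilde Tx_{t+1}-y_t|\ge\delta_t$. Their total weight is at most

$$16|\Delta_t|^2+(4-\Lambda/2)(\delta_t')^2-2\tau.$$

A single edge has weight at most 36. By Proposition 3, for $K$ large every finite path has weight at most $Cv^{2-d}$.

Let $\varphi(x)$ and $\psi(y)$ be the suprema of the weights of paths starting at $x$ and at $y$, including the empty path. These functions are lower semicontinuous and take values in $[0,Cv^{2-d}]$. Prepending an edge to a path shows that

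$$W(x\to y)\le\varphi(x)-\psi(y)\le-W(y\to x).\tag{11}$$

For $i<j$, apply this to $(T,\tilde T)=(T_i,T_j)$. Set $Z_{ij}=\langle\varphi,\hat\mu\rangle-\langle\psi,\hat\nu\rangle$, $Z_{ji}=-Z_{ij}$ and $Z_{ii}=0$. Integrate (11) along $y=T_0x$, and note that $v^{2-d}\varepsilon\le v^2$. Hoeffding's inequality shows that with probability at least $4/5$,

$$Z_{ij}\ge e_\mu(T_j)-\Lambda e_\mu(T_i)-Cv^2\quad\text{for all }i,j.$$

Select $\hat\jmath$ minimizing $\max_iZ_{ij}$, and let $*$ denote the best candidate. Then

$$e_\mu(T_{\hat\jmath})-\Lambda a-Cv^2\le Z_{*\hat\jmath}\le\max_iZ_{i*}=\max_i(-Z_{*i})\le\Lambda a+Cv^2.$$

Since $\Lambda a\le Kv^2$, the error is at most $Cv^2$, as claimed.

**Lower bound.** The risk is nondecreasing in $p$ and $a$. So it suffices to take $p=2$ and $a$ small, and to prove the two terms separately.

For the term in $n$ with $r>2$, apply Propositions 2(a) and 4(a) with $N=8\sqrt n$. For $r\le2$, use the map (3) and $\tilde T=\mathrm{Id}$. The full orbit of the origin stays in $\frac12\mathbb B$. Take a piece of length $L=\lceil8\sqrt n\rceil$ with the origin at index $\lfloor L/2\rfloor$. That step has size $\rho/2$ and weight at least $c/L$, so Proposition 2(a) gives $cn^{-1/2}$.

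For the term in $a$ with $r\ne2$, apply Propositions 2(b) and 4(b). Their hypotheses match for small $a$, because $\beta<1$. For $r=2$, take both candidates equal to $\mathrm{Id}$, and let $T_0$ be a translation of length $\sqrt a$. ∎

### Proof of Theorem 1(ii)

Work first in dimension $d_0=\lfloor r\rfloor+1$, where $\alpha=\alpha_\infty$ and $\beta=\beta_\infty$. The instances just used for the term $n^{-\alpha}$ have optimal ground truths, and so does the translation used for $r=2$. It remains to treat $r\ne2$ when $a$ is small and $a^\beta\ge n^{-\alpha}$.

Take the cycle of Proposition 4(b), whose length satisfies $L\le n^C$. Let $N$ be the least multiple of $L$ with $N\ge16n^2$. By a volume argument, for some $d'\le C\log(2n)$, the ball of radius $1/2$ in $\mathbb R^{d'}$ contains points $\zeta_1,\dots,\zeta_N$ at mutual distances greater than $1/5$. Extend both candidates by the identity in these new coordinates. They remain in $\mathcal T$.

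Assign labels $t_1,\dots,t_N\in\mathbb Z/L\mathbb Z$ uniformly at random, subject to using each label $N/L$ times. Let $\mu$ be uniform on the points $(x_{t_i},\zeta_i)$. For $k\in\{0,1\}$, define

$$T_0^{(k)}(x_{t_i},\zeta_i)=(\tilde Tx_{t_i+k},\zeta_i).$$

Each source atom is within $1/5$ of its image, and farther than $1/5$ from every other target atom. So $T_0^{(k)}$ is the unique optimal map. The errors of the two candidates are exactly those in the proof of Proposition 2(b). One is at most $a$ and the other is at least $ca^\beta$, and their roles are exchanged when $k$ changes.

The $2n$ sampled indices $i$ are distinct except with probability at most $2n^2/N$. When they are distinct, their labels are drawn without replacement, which is within $2n^2/N$ in total variation of independent uniform labels. The law of independent uniform labels is unchanged if some of them are shifted by one. Hence, after averaging over the labelling, the laws of the data for $k=0$ and $k=1$ are within $8n^2/N\le1/2$ in total variation.

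For some $k$ and some labelling, the rule therefore selects the worse candidate with probability at least $1/4$. ∎
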